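# Cooperation without Randomization in Nonstochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether agents that cooperate on a nonstochastic bandit problem over a communication network need to randomize. One deterministic agent has linear regret, but the average over many deterministic agents can be small. With $K$ actions, $N$ agents and $T\ge K^{2+\varepsilon}$ rounds, we prove that on every connected graph the deterministic minimax average regret is
$$\Theta\Big(\sqrt{T\ln K}+T\min\{1,K/N\}\Big),$$
with constants depending only on $\varepsilon$. Thus order $K\sqrt{T/\ln K}$ deterministic agents are necessary and sufficient for the full information rate. This holds even on a cycle, where the best previous bound we know of is $K^{1/4}\sqrt{T\ln K}$ and uses randomization. For a fixed network we also find the exact limiting regret per round. The $\Theta$ bound still holds when agents with negative regret cannot offset the others. Under this stricter measure, regret $\sqrt{KT}$ takes order $\sqrt{KT}$ connected agents, but at least order $T$ isolated ones.

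## 1. Introduction

Randomization does two jobs in a nonstochastic bandit algorithm. It hides the next action from the adversary, and it yields unbiased estimates of unseen losses. Both fail if the losses can react to the current actions. For example, servers that post reserve prices may face bidders who see every posted price before bidding. Coin flips then give no protection, and a lone server cannot avoid linear regret. A network of servers has another option, since different servers can post different prices. The question is whether such a population can do the work of a probability distribution when its members hear from one another only after long delays.

We study this question in the model of Cesa-Bianchi, Gentile, Mansour and Minora (2016). There, $N$ agents on a graph $G$ face the same losses on $K$ actions, and observations travel one edge per round. Performance is the regret averaged over agents, called the average welfare regret. Their randomized algorithm Exp3-Coop achieves order $\sqrt{(d+1+\frac KN\alpha_{\le d})T\ln K}$. Here $d$ is a delay parameter and $\alpha_{\le d}$ is the independence number of the $d$-th power of $G$. On a long cycle, the best choice of $d$ gives $K^{1/4}\sqrt{T\ln K}$.

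We keep the feedback and the performance measure, and require the agents to be deterministic. Unlike in Exp3-Coop, they know $G$, their own position and $T$. Our results are the following.

- On a fixed connected graph, the minimax regret per round converges to a constant that does not depend on the edges. For $N\ge K/2$ it equals $\lfloor K^2/4\rfloor/(KN)$ (Theorem 2).
- On any graph and for any $d\ge1$, the algorithm Det-Coop has regret of order $\sqrt{T\ln K}+d\ln K+\frac KN\alpha_{\le d}T$ (Theorem 5).
- On any connected graph, a multiscale version has regret of order $\sqrt{T\ln K}+KT/N+K^{1+\varepsilon}$ (Theorem 7). This is our main result, and it gives the minimax rate stated in the abstract.

The last two bounds also hold for the average of the *positive parts* of the agents' regrets. So on every loss sequence, most agents do well individually. For that measure, agents that do not communicate suffer at least order $T\min\{1,\sqrt{K/N}\}$ (Theorem 9).

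A direct reduction falls well short of these rates. One can split $G$ into clusters of radius $d$, let $K$ agents per cluster monitor the actions, and let the others round a delayed exponential weights distribution. This gives order $\sqrt{dT\ln K}+\frac KN\alpha_{\le d}T$. On a cycle that is at best $(K\ln K)^{1/3}T^{2/3}$, however many agents there are.

Two ideas close the gap. First, an outdated distribution is costly only when the actions' recent losses differ, and small groups of nearby agents can profit from those differences at once. We let triples of agents compare pairs of actions, and show that their profit covers the cost of the delay. Each pair in use adds a rounding error, so we keep only $O(K)$ pairs, chosen by spectral sparsification.

Second, an action that is far behind the leader cannot catch up quickly, so news about it may travel slowly. We observe such actions through sparse subpopulations that run the same algorithm at smaller learning rates. These explorers are themselves regret minimizers, which keeps their cost low.

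## 2. Additional Related Work

Bar-On and Mansour (2019) prove individual regret bounds $\widetilde O(\sqrt{(1+K/\deg v)T})$ for randomized agents. Yi and Vojnović (2023) refine these bounds and give degree-dependent lower bounds. Their protocol does not forward observations, so those lower bounds do not apply here. Ito et al. (2020) treat linear losses, and Qiu, Zhang and Cesa-Bianchi (2026) treat agent-specific losses with gossip communication. All these algorithms rely on random sampling. For stochastic losses, Barnea, Lancewicki and Mansour (2025) obtain bounds that do not depend on the graph. To our knowledge, deterministic agents have not been studied in the nonstochastic model.

The failure of a single deterministic predictor goes back to Cover (1965). The work closest to ours in spirit is by Cosson and Massoulié (2024). They show that, in metrical task systems on $n$ points, $n^2$ deterministic agents who share their costs match the randomized competitive ratio up to a factor of two. Their agents have full information and no delays. Chase and Mehalel (2024) study deterministic mistake bounds under partial feedback. Bubeck et al. (2020) use the probabilistic method to remove shared randomness from a two-player bandit strategy.

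Several of our tools are borrowed:

- Bounds for exponential weights in terms of variances are due to Cesa-Bianchi, Mansour and Stoltz (2007).
- Our threshold rule is a two-action perturbed leader (Kalai and Vempala, 2005), with the perturbations spread over agents.
- Interleaving copies to absorb a delay is due to Weinberger and Ordentlich (2002).
- Rounding at a vertex of an assignment polytope follows Lenstra, Shmoys and Tardos (1990).
- The constant in Theorem 2 is the covering radius of the empirical distributions in total variation, known from quantization (Reznik, 2011).

## 3. Preliminaries

This section fixes notation and states a lemma about exponential weights with outdated information. All proofs are in the appendices. Unless marked otherwise, $O(\cdot)$ hides universal constants, which we have not optimized.

Let $A=\{1,\dots,K\}$ with $K\ge2$, and let $\ell_1,\dots,\ell_T\in[0,1]^K$ be the loss vectors. Set $\ell_t=0$ for $t\le0$ and for $t>T$. Write $z^+=\max\{z,0\}$ and $L_t=\sum_{t'\le t}\ell_{t'}$. The *deficit* of action $i$ is
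$$\Delta_t(i)=L_t(i)-\min_jL_t(j).$$
It changes by at most one per round.

Given an integer $B\ge1$, split time into $M=\lceil T/B\rceil$ blocks of length $B$. Block $b$ has loss vector $x_b=L_{bB}-L_{(b-1)B}$. The learning rate for block length $B$ is always $\eta=1/(2000B)$. For a distribution $p$ on $A$ and $x\in[0,B]^K$, define the *benchmark*
$$m(p,x)=\langle p,x\rangle-5\eta\operatorname{Var}_p(x),$$
where $\operatorname{Var}_p(x)$ is the variance of $x(i)$ for $i\sim p$. Since $\operatorname{Var}_p(x)\le B\langle p,x\rangle$, the benchmark lies in $[0,B]$.

In block $b$ we use an *active set* $A_b$ and a distribution $p_b$ satisfying
$$A_b\supseteq\Big\{i:\Delta_{(b-2)B}(i)\le\frac{\ln(KT)}\eta\Big\},\qquad p_b(i)\propto\mathbb I\{i\in A_b\}\,e^{-\eta L_{(b-2)B}(i)}.\tag{1}$$
Thus $p_b$ ignores the most recent block.

**Lemma 1.** *If $B\le T$ and (1) holds, then*
$$\sum_{b=1}^Mm(p_b,x_b)\le\min_iL_T(i)+\frac{\ln K}\eta+4 .$$

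We also use two published results.

**Fact A** (Sekanina, 1960; Karaganis, 1968). The vertices of a finite connected graph can be listed, each once, so that consecutive vertices are at distance at most 3.

**Fact B** (Batson, Spielman and Srivastava, 2012, Theorem 1.1 with parameter 4). Given weights $a_{ij}\ge0$ on the pairs of an $n$-element set, there are weights $w_{ij}\ge0$, at most $4n$ of them nonzero, such that for all $z\in\mathbb R^n$,
$$\sum_{i<j}a_{ij}(z_i-z_j)^2\le\sum_{i<j}w_{ij}(z_i-z_j)^2\le9\sum_{i<j}a_{ij}(z_i-z_j)^2 .$$

## 4. Deterministic Agents on a Communication Network

The agents are the $N$ vertices of an undirected graph $G=(V,E)$ with diameter $d_G$. In round $t$, agent $v$ plays $I_t(v)\in A$ and observes $\ell_t(I_t(v))$. The message $\langle t,v,I_t(v),\ell_t(I_t(v))\rangle$ is forwarded through the network and reaches agent $v'$ at the end of round $t+\operatorname{dist}(v,v')$.

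A *deterministic team* chooses each $I_t(v)$ as a function of $G,K,T,v,t$ and of what $v$ has observed or received before round $t$. For a given loss sequence, let
$$R_T(v)=\sum_{t=1}^T\ell_t(I_t(v))-\min_iL_T(i),\qquad R_T^{\rm coop}=\frac1N\sum_vR_T(v),\qquad R_T^+=\frac1N\sum_vR_T(v)^+ .$$
Then $R_T^{\rm coop}\le R_T^+\le T$.

We begin with the limits on any team. Let
$$a=\min\{N,\lfloor K/2\rfloor\},\qquad\rho=\frac{a(K-a)}{KN},$$
so that $\rho=\Theta(\min\{1,K/N\})$.

**Theorem 2.** *On any graph, every deterministic team has worst-case regret $R_T^{\rm coop}\ge\rho T$. If $T\ge\log_2K$, its worst-case regret is also at least $\frac14\sqrt{T\lfloor\log_2K\rfloor}$. On a connected graph, some deterministic team guarantees*
$$R_T^{\rm coop}\le\rho T+\sqrt{(d_G+1)T(\ln K)/2}.$$
*Hence the minimax value of $R_T^{\rm coop}/T$ tends to $\rho$ on every connected graph.*

**Remark.** The proofs of both lower bounds also apply to randomized agents whose adversary sees the current actions. Our upper bounds hold for every loss sequence, and so hold against that adversary too.

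Small regret therefore requires a network that grows with $T$. The diameter is then no longer a constant, and the upper bound above can be very weak.

### 4.1 The Det-Coop algorithm

A *cell* is a set of three agents at pairwise distance at most 6. Any three consecutive agents in the list of Fact A form a cell. A *crew* $W$ is a disjoint union of cells.

A *plan* for a block gives each cell a pair of actions $(i,j)$, a threshold $\theta$, and three roles. The *first observer* plays $i$ throughout the block, and the *second observer* plays $j$. Let $D_t$ be the loss of $i$ minus the loss of $j$ over the first $t$ rounds of the block, with $D_t=0$ for $t\le0$. In the $t$-th round of the block, the *chooser* plays $j$ if $D_{t-7}>\theta$, and plays $i$ otherwise. The observers' messages deliver $D_{t-7}$ in time. To *pin* a cell to $i$ is to give it the pair $(i,i)$.

The next lemma says that a crew can match the benchmark, including its negative variance term, under any weighting of its members.

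**Lemma 3.** *Let $p$ be a distribution on $A$. Give each $v\in W$ a weight $u_v\in(0,1]$, and let $U=\sum_vu_v$. Suppose that some cells are pinned to actions in the support of $p$, and that the total weight $\sigma_i$ of the agents pinned to each action $i$ satisfies*
$$\sigma_i\le p(i)U/2+3.\tag{2}$$
*Then the pins extend to a plan that depends only on these data and $B$, uses only the support of $p$, and has the following property. For any losses in the block, let $x$ be their sum, $Y_v$ the loss of agent $v$, and $m=m(p,x)$. Then*
$$\sum_{v\in W}u_v\big[(Y_v-m)+\eta(Y_v-m)^2\big]\le O(U+KB).$$

Det-Coop applies this lemma in every block, giving more weight to agents that have done badly so far.

> **The Det-Coop Algorithm**
>
> **Parameters:** crew $W$; block length $B$.
>
> **Init:** $X_{-1}(v)=X_0(v)=0$ for all $v\in W$.
>
> **For blocks $b=1,\dots,M$:**
> 1. Choose $A_b$ and $p_b$ as in (1).
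> 2. Set $u_v=1/(1+e^{-\eta X_{b-2}(v)})$ for all $v\in W$.
> 3. Pin some cells, possibly none, to actions in $A_b$, subject to (2) with $p=p_b$.
> 4. Execute the plan of Lemma 3. With $Y_b(v)$ the loss of $v$ in the block, define $X_b(v)=X_{b-2}(v)+Y_b(v)-m(p_b,x_b)$.

All choices are made by fixed rules, so agents with the same data compute the same plan. The crew can run the algorithm under the following condition.

**(I)** At the start of block $b\ge3$, each member knows $A_b$, and knows $\ell_t(i)$ for all $t\le(b-2)B$ and all $i\in A_b\cup A_{b-2}$.

Indeed, each member can then compute $p_b$. It can also replay the plan of block $b-2$ to obtain $X_{b-2}(v)$ for every $v\in W$. The first two blocks need no past data.

**Lemma 4.** *For every loss sequence, Det-Coop satisfies*
$$\sum_{v\in W}R_T(v)^+=O\Big(|W|\Big(B\ln K+\frac TB\Big)+KT\Big).$$

The simplest way to ensure (I) is to use $K$ *monitors*. These are agents outside the crew, one per action, that play their action in every round.

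**Theorem 5.** *For every graph $G$ and integer $d\ge1$, there is a deterministic team whose messages travel at most $2d$ hops and which satisfies, for every loss sequence,*
$$R_T^+=O\Big(\sqrt{T\ln K}+d\ln K+\frac KN\,\alpha_{\le d}\,T\Big).$$

**Remark.** Taking $d=d_G$ gives $\alpha_{\le d}=1$. Theorems 2 and 5 therefore determine the minimax rate on graphs of bounded diameter for all $T\ge\log_2K$. On a long cycle, however, $\alpha_{\le d}\approx N/d$, and the bound stalls at $\sqrt{KT\ln K}$.

## 5. Extensions: Cooperation at Several Time Scales

Ignore logarithms for a moment. To reach regret $\sqrt T$ on a cycle, we can afford only one set of monitors per $K\sqrt T$ agents. Their reports take $K\sqrt T$ rounds to arrive, while a block may last only $\sqrt T$ rounds. Det-Coop2 bridges this gap with a sequence of crews. Each crew after the first is sparser and slower than the previous one, and observes a wider set of actions on its behalf.

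Fix an integer $S\ge1$. Let $\lambda$ and $g$ be the least numbers in $\{1,2,4,\dots\}$ such that
$$\lambda\ge2000\big(K^{1/S}+\ln(KT)\big),\qquad108Kg\ge\sqrt{T/\ln K}.$$
Set $B_s=108Kg\lambda^s$ for all $s\ge0$.

List the agents as in Fact A. If $N\le2KB_0$, the list forms a single *stretch*. Otherwise, cut it into stretches of between $KB_0$ and $2KB_0$ consecutive agents. A stretch with fewer than $13K$ agents plays arbitrarily. Every other stretch runs the following algorithm on its own.

> **The Det-Coop2 Algorithm**
>
> **Layout:** The first $K$ agents are monitors. The following agents form consecutive *slots* $1,\dots,Q$, each made of $4K$ consecutive cells. Fewer than $12K$ agents remain, and they play arbitrarily. For $s\ge1$, crew $s$ consists of the slots whose index is an odd multiple of $g\lambda^{s-1}$. Crew $0$ consists of the other slots.
>
> **Each nonempty crew $s$** runs Det-Coop with block length $B_s$. In block $b$:
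> 1. The active set is $A_b=\{i:\Delta_{(b-2)B_s}(i)\le B_{s+1}\}$.
> 2. Crew $0$ pins no cells. For $s\ge1$, let $F_b=\{i:\Delta_{(b-2)B_s}(i)\le5B_s\}$ and go through the crew's slots in order. In each slot, pin the $|F_b|$ cells of least total weight, one to each action of $F_b$. Heavier cells go to actions with less weight pinned so far.

The algorithm is described in terms of true deficits, although an agent may not know all of them. The next lemma shows that the relevant ones are known in time.

**Lemma 6.** *Det-Coop2 satisfies (1) and (2). If $s\ge0$ and $\Delta_t(i)\le2B_{s+1}$, then every agent of the stretch knows $\ell_1(i),\dots,\ell_t(i)$ by the end of round $t+B_s$. Consequently every crew satisfies (I) and can compute $F_b$.*

**Theorem 7.** *Let $\varepsilon>0$ and $S=\lceil2/\varepsilon\rceil$. On every connected graph and for every loss sequence, Det-Coop2 satisfies*
$$R_T^+\le C_\varepsilon\Big(\sqrt{T\ln K}+\frac{KT}N+K^{1+\varepsilon}\Big),$$
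*where $C_\varepsilon$ depends only on $\varepsilon$.*

Applying this with $\varepsilon/2$, together with Theorem 2 and the bound $R_T^+\le T$, gives the characterization.

**Corollary 8.** *Let $G$ be connected and $T\ge K^{2+\varepsilon}$. Over deterministic teams, the minimax values of both $R_T^{\rm coop}$ and $R_T^+$ are of order*
$$\sqrt{T\ln K}+T\min\{1,K/N\},$$
*with constants depending only on $\varepsilon$.*

**Remark.** No deterministic team can protect every agent, because the adversary can single one out. By Markov's inequality, however, on each loss sequence at most a fraction $1/c$ of the agents exceed $c$ times the bound of Theorem 7.

## 6. Isolated Agents (No Communication)

One might hope that diversity alone is enough. For instance, each agent could run Exp3 (Auer et al., 2002) with its own fixed seed. For $R_T^+$, any such scheme needs far more agents.

**Theorem 9.** *On the edgeless graph, every deterministic team has worst-case regret*
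$$R_T^+\ge\frac T8\min\Big\{1,\sqrt{\frac{K-1}N}\Big\}.$$

For long horizons, reaching $R_T^+=O(\sqrt{KT})$ thus requires $\Omega(T)$ isolated agents. By Corollary 8, it requires only $\Theta(\sqrt{KT})$ agents joined in a path.

## 7. Conclusions and Open Problems

A connected network of deterministic bandits attains the full information rate up to an additive term of order $KT/N$. This term is the cost of rounding a distribution to $N$ agents. For $T\ge K^{2+\varepsilon}$, bandit feedback and communication delays change the minimax regret by at most a constant factor. Three questions remain open.

1. What is the deterministic minimax regret for shorter horizons on graphs of large diameter?
2. Does Theorem 9 hold for $R_T^{\rm coop}$? Our proof misleads a few agents, and the others could compensate with negative regret.
3. Can Theorem 7 be obtained by agents that have distinct identifiers but do not know $G$?

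## Appendix A. Proofs from Section 3

**Proof of Lemma 1.** Let $q_b(i)\propto e^{-\eta L_{(b-2)B}(i)}$ on all of $A$, and let $\Lambda_b=-\frac1\eta\ln\sum_ie^{-\eta L_{bB}(i)}$. For any distribution $q$ and any $z\in[0,2B]^K$,
$$\langle q,z\rangle-\eta\operatorname{Var}_q(z)\le-\frac1\eta\ln\sum_iq(i)e^{-\eta z(i)}\le\langle q,z\rangle .$$
The right inequality is Jensen's. The left one follows by centering $z$ and using $e^y\le1+y+y^2$ for $y\le1$.

Take $q=q_b$. The middle term equals $\Lambda_b-\Lambda_{b-2}$ for $z=x_{b-1}+x_b$, and equals $\Lambda_{b-1}-\Lambda_{b-2}$ for $z=x_{b-1}$. Subtracting, and using $\operatorname{Var}(z+z')\le2\operatorname{Var}(z)+2\operatorname{Var}(z')$, we get
$$\Lambda_b-\Lambda_{b-1}\ge\langle q_b,x_b\rangle-2\eta\operatorname{Var}_{q_b}(x_b)-2\eta\operatorname{Var}_{q_b}(x_{b-1}).$$
Since $q_b\le e^{\eta B}q_{b-1}\le\frac32q_{b-1}$ coordinatewise, the last variance is at most $\frac32\operatorname{Var}_{q_{b-1}}(x_{b-1})$. Summing over $b$, with $x_0=0$, gives
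$$\sum_bm(q_b,x_b)\le\Lambda_M-\Lambda_0\le\min_iL_T(i)+\frac{\ln K}\eta .$$

By (1), $q_b(A\setminus A_b)\le1/T$, so $p_b$ and $q_b$ are within $1/T$ in total variation. Hence $\langle p_b-q_b,x_b\rangle\le B/T$, and
$$\operatorname{Var}_{q_b}(x_b)\le\sum_iq_b(i)\big(x_b(i)-\langle p_b,x_b\rangle\big)^2\le\operatorname{Var}_{p_b}(x_b)+B^2/T .$$
Thus $m(p_b,x_b)\le m(q_b,x_b)+2B/T$. The lemma follows because $MB\le2T$. ∎

## Appendix B. Proofs from Section 4

**Proof of Theorem 2.** *First lower bound.* Define a distribution $\mu$ by $N\mu_1=N-a+a/K$ and $N\mu_i=a/K$ for $i\ge2$. In round $t$, let $n_i$ be the number of agents playing $i$, and set $\ell_t(i)=\mathbb I\{n_i>N\mu_i\}$. Since the team is deterministic, this recursion defines a fixed loss sequence.

The integers $e_i=n_i-\lfloor N\mu_i\rfloor$ sum to $a$. Therefore
$$\sum_i(n_i-N\mu_i)\ell_t(i)=\sum_i\Big(e_i-\frac aK\Big)^+\ge\Big(1-\frac aK\Big)\sum_ie_i^+\ge N\rho .$$
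Sum over $t$ and use $\min_iL_T(i)\le\langle\mu,L_T\rangle$.

*Second lower bound.* This is the standard full information argument. Let $k=\lfloor\log_2K\rfloor$, and label the actions with $k$-bit strings so that every string is used. Take $k$ disjoint intervals of $n=\lfloor T/k\rfloor$ rounds, with zero losses outside them. In each round of the $r$-th interval, toss one fair coin. The loss of an action is the exclusive or of this coin and the action's $r$-th bit.

Each agent has expected loss $n/2$ per interval. The best action has the better bit in every interval. By Khintchine's inequality, its expected loss per interval is at most $n/2-\sqrt{n/8}$. The expected regret is thus at least $k\sqrt{n/8}\ge\sqrt{kT}/4$.

*Upper bound.* Let $\tilde\ell_t(i)=\ell_t(i)$ if some agent plays $i$ in round $t$, and $\tilde\ell_t(i)=0$ otherwise. All agents know $\tilde\ell_t$ by the end of round $t+d_G$. They can therefore run $d_G+1$ interleaved copies of exponential weights on these vectors. A copy tuned for its $n$ rounds has regret at most $\sqrt{n(\ln K)/2}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Since $\tilde\ell_t\le\ell_t$, the resulting common distributions $q_t$ satisfy
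$$\sum_t\langle q_t,\tilde\ell_t\rangle\le\min_iL_T(i)+\sqrt{(d_G+1)T(\ln K)/2}.$$

The fractional parts of the numbers $Nq_t(i)$ sum to an integer $k\le\min\{N,K-1\}$. Round up the $k$ numbers with the largest fractional parts, round down the rest, and assign agents to actions accordingly. Those $k$ fractional parts sum to at least $k^2/K$. So the total upward rounding is at most $k(K-k)/K\le N\rho$. The average loss in round $t$ is therefore at most $\langle q_t,\tilde\ell_t\rangle+\rho$. ∎

**Proof of Lemma 3.** Write $p_i=p(i)$ and $x_i=x(i)$. Let $h(y)=(y-m)+\eta(y-m)^2$ and $h_i=h(x_i)$. On $[0,B]$ the function $h$ is convex, with $\frac12\le h'\le2$ and $|h|\le2B$. Also
$$\sum_ip_ih_i=6\eta\operatorname{Var}_p(x)+25\eta^3\operatorname{Var}_p(x)^2\le7\eta\operatorname{Var}_p(x).\tag{3}$$

*Step 1: choosing the pairs.* We have $\operatorname{Var}_p(z)=\sum_{i<j}p_ip_j(z_i-z_j)^2$. Apply Fact B on the support of $p$. It gives symmetric weights $w_{ij}$, nonzero on at most $4K$ unordered pairs, such that for all $z$,
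$$\operatorname{Var}_p(z)\le\sum_{i<j}w_{ij}(z_i-z_j)^2\le9\operatorname{Var}_p(z).\tag{4}$$
Taking $z$ to be the indicator of $i$ shows that $\sum_{j\ne i}w_{ij}\le9p_i$.

Let $\bar\sigma_i=\min\{\sigma_i,Up_i/2\}$, so that $0\le\sigma_i-\bar\sigma_i\le3$ by (2). Define
$$\nu_{ij}=\frac{Uw_{ij}}{18}\quad(i\ne j),\qquad\nu_{ii}=Up_i-\bar\sigma_i-\sum_{j\ne i}\nu_{ij}\ge0 .$$
The entries of $\nu$ sum to $Z=U-\sum_i\bar\sigma_i>0$. So $\pi=\nu/Z$ is a symmetric distribution on ordered pairs. Its support has at most $9K$ elements, which we call *types*. The total weight $U'$ of the unpinned agents satisfies $Z-3K\le U'\le Z$.

*Step 2: assigning types to cells.* In each unpinned cell $c$, make the heaviest member the chooser. Let $u_{c,1},u_{c,2},u_{c,3}$ be the weights of its first observer, second observer and chooser, and let $U_k=\sum_cu_{c,k}$. Then $U_3\ge U'/3$.

Consider the polytope of arrays $\xi_{c,\tau}\ge0$ with
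$$\sum_\tau\xi_{c,\tau}=1\ \text{ for each unpinned cell }c,\qquad\sum_c\xi_{c,\tau}u_{c,k}=\pi_\tau U_k\ \text{ for each type }\tau\text{ and }k=1,2,3.$$
It contains $\xi_{c,\tau}=\pi_\tau$, so it has a vertex. At a vertex, the number of nonzero entries is at most the number of equations. Every cell has a nonzero entry, so at most $27K$ cells have more than one. Call those cells *split*, and let them play a fixed action in the support of $p$. Give each other unpinned cell its unique type.

Let $U_{\tau,k}$ be the total weight of role $k$ in the unsplit cells of type $\tau$. Then $U_{\tau,k}\le\pi_\tau U_k$. The differences sum to the weight of the split cells, which is at most $81K$.

*Step 3: assigning thresholds.* Fix a type $\tau=(i,j)$ that is given to some cell. Partition $[-B,B]$ into intervals, one for each chooser $v$ of this type, of length $2Bu_v/U_{\tau,3}$. Let $\theta_v$ be the left endpoint of the interval of $v$. This completes the plan, and no losses of the block were used.

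The loss of chooser $v$ is
$$Y_v=x_i-\sum_{t=1}^B\mathbb I\{D_{t-7}>\theta_v\}(D_t-D_{t-1}).$$
If $|D_{t-7}-\theta_v|>7$, then $D_{t-7}$, $D_{t-1}$ and $D_t$ lie on the same side of $\theta_v$. In that case the $t$-th summand equals $(D_t-\theta_v)^+-(D_{t-1}-\theta_v)^+$. Otherwise these two quantities differ by at most one, since both lie between $0$ and $D_t-D_{t-1}$. Telescoping, with
$$y(\theta)=x_i-(x_i-x_j-\theta)^++(-\theta)^+,$$
we obtain $|Y_v-y(\theta_v)|\le\#\{t:|D_{t-7}-\theta_v|\le7\}$.

The choosers with thresholds in a given closed interval of length 14 have total weight at most $7U_{\tau,3}/B+1$. This is because all but the last of them have their own interval inside it. Hence
$$\sum_vu_v|Y_v-y(\theta_v)|\le7U_{\tau,3}+B.\tag{5}$$

The function $y$ is monotone. It equals $\min\{x_i,x_j\}$ on one half of $[-B,B]$. It then moves linearly to $\max\{x_i,x_j\}$ over an interval of length $|x_i-x_j|$, and stays there on the rest. By convexity of $h$, and then $h'\ge\frac12$, the mean of $h\circ y$ on $[-B,B]$ is at most
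$$\frac{h_i+h_j}2-\frac{|x_i-x_j|\,|h_i-h_j|}{4B}\le\frac{h_i+h_j}2-\frac{(x_i-x_j)^2}{8B}=:\gamma_\tau .$$

The sum $\sum_vu_vh(y(\theta_v))$ is a left Riemann sum for $U_{\tau,3}$ times this mean. Its error is at most $2B$, because $u_v\le1$ and $h\circ y$ has total variation at most $2B$. Using (5) and $h'\le2$, the choosers of type $\tau$ satisfy
$$\sum_vu_vh(Y_v)\le U_{\tau,3}\gamma_\tau+14U_{\tau,3}+4B.\tag{6}$$

*Step 4: adding up.* Sum (6) over the at most $9K$ types, and add the observers and the pinned cells. The numbers $h_i$ and $\gamma_\tau$ have absolute value at most $3B$. So the split cells contribute $O(KB)$, and replacing $U_{\tau,k}$ by $\pi_\tau U_k$ and $\sigma_i$ by $\bar\sigma_i$ also costs $O(KB)$. This gives
$$\sum_{v\in W}u_vh(Y_v)\le\sum_i\bar\sigma_ih_i+\sum_{i,j}\pi_{ij}\big(U_1h_i+U_2h_j+U_3\gamma_{(i,j)}\big)+O(U+KB).$$
By symmetry of $\pi$ and $U_3\ge U'/3$, the double sum is at most
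$$U'\sum_{i,j}\pi_{ij}\Big(h_i-\frac{(x_i-x_j)^2}{24B}\Big).$$
Replacing $U'$ by $Z$ costs another $O(KB)$. Since $\sum_j\nu_{ij}=Up_i-\bar\sigma_i$, we arrive at
$$\sum_{v\in W}u_vh(Y_v)\le U\sum_ip_ih_i-\frac1{24B}\sum_{i,j}\nu_{ij}(x_i-x_j)^2+O(U+KB).$$
By (3) and (4), the first two terms total at most
$$U\operatorname{Var}_p(x)\Big(7\eta-\frac1{216B}\Big)\le0 .\qquad∎$$

**Proof of Lemma 4.** If $B>T$, the claim follows from $R_T(v)\le T$. Otherwise let $\phi(z)=\frac1\eta\ln(1+e^{\eta z})$. Then $\phi(z)\ge z^+$, and the weights in block $b$ are $u_v=\phi'(X_{b-2}(v))$. For $|y|\le B$,
$$\phi(z+y)-\phi(z)=\frac1\eta\ln\big(1+\phi'(z)(e^{\eta y}-1)\big)\le\phi'(z)(y+\eta y^2).$$
Lemma 3 therefore gives
$$\sum_v\big[\phi(X_b(v))-\phi(X_{b-2}(v))\big]\le O(|W|+KB).$$
Summing over the $M\le2T/B$ blocks,
$$\sum_v\big[X_M(v)^++X_{M-1}(v)^+\big]\le\frac{2|W|\ln2}\eta+O\Big(\frac{|W|T}B+KT\Big).$$
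Finally, $X_M(v)+X_{M-1}(v)$ is the total loss of $v$ minus $\sum_bm(p_b,x_b)$. By Lemma 1,
$$R_T(v)^+\le X_M(v)^++X_{M-1}(v)^++\frac{\ln K}\eta+4 .$$
Sum over $v$ and recall that $1/\eta=2000B$. ∎

**Proof of Theorem 5.** Take a maximal set of centers at pairwise distance greater than $d$. There are at most $\alpha_{\le d}$ centers, and every agent is within distance $d$ of one. Assign each agent to its nearest center, breaking ties by a fixed order. Every vertex on a shortest path from an agent to its center has that same center. So each cluster is connected and has diameter at most $2d$.

Clusters with fewer than $K+3$ agents play arbitrarily. List each other cluster as in Fact A. Make its first $K$ agents monitors, and group all but at most two of the rest into a crew. Run Det-Coop with $B=2d+\lceil\sqrt{T/\ln K}\rceil$, with $A_b=A$ and no pins. The monitors ensure (I), since $B\ge2d$.

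In each cluster, at most $K+2$ agents are outside a crew, and each has regret at most $T$. Add the bounds of Lemma 4 over the clusters and divide by $N$. ∎

## Appendix C. Proofs from Section 5

**Proof of Lemma 6.** We first regard the plans as computed from the true past losses. We then show that the resulting messages let the agents compute the same plans.

*Conditions (1) and (2).* Condition (1) holds for crew $s$ because $B_{s+1}\ge2000B_s\ln(KT)$. For $s\ge1$ we have $F_b\subseteq A_b$, and every $i\in F_b$ has
$$p_b(i)\ge e^{-5/2000}/K\ge1/(2K).$$
The pinned cells carry at most a fraction $|F_b|/(4K)$ of the weight of each slot. So the average of $\sigma_i$ over $F_b$ is at most $U/(4K)$.

Each cell has weight at most 3, and heavier cells go to less loaded actions. By induction over the slots, the loads of any two actions of $F_b$ differ by at most 3. Hence $\sigma_i\le U/(4K)+3\le p_b(i)U/2+3$ for $i\in F_b$, and $\sigma_i=0$ otherwise.

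*Distances.* Fix $s\ge1$ and let $g_s=g\lambda^{s-1}$. Count the monitors as slot $0$ and the leftover agents as slot $Q+1$. Two agents whose slot indices differ by at most $2g_s$ are at distance at most
$$3\cdot12K(2g_s+1)\le108Kg_s=B_{s-1}.$$
If crew $s$ is nonempty, every index in $\{0,\dots,Q+1\}$ is within $2g_s$ of one of its slots. If it is empty, then $Q+1\le g_s$, so every agent is within distance $B_{s-1}$ of all the monitors.

*A single loss.* We claim that for every $s\ge1$,
$$\Delta_t(i)\le3B_s\ \Longrightarrow\ \text{every agent of the stretch knows }\ell_t(i)\text{ by the end of round }t+B_{s-1}.\tag{7}$$
If crew $s$ is empty, the monitor of $i$ supplies the loss. Otherwise, let $b$ be the block of crew $s$ that contains $t$. Then $\Delta_{(b-2)B_s}(i)\le\Delta_t(i)+2B_s\le5B_s$, so $i\in F_b$. Thus $i$ is played in round $t$ in every slot of crew $s$, and (7) follows from the distance bound.

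*A whole history.* Let $s\ge0$, $\Delta_t(i)\le2B_{s+1}$ and $1\le t'\le t$. Take the least $r\ge s$ with $t-t'\le B_{r+1}$. Then $\Delta_{t'}(i)\le3B_{r+1}$. By (7), every agent knows $\ell_{t'}(i)$ by the end of round $t'+B_r$. If $r=s$, this round is at most $t+B_s$. If $r>s$, minimality gives $B_r<t-t'$, so it is before $t$. This proves the second assertion.

*Condition (I).* Block $b$ of crew $s$ starts just after round $t+B_s$, where $t=(b-2)B_s$. Every $i\in A_b\cup A_{b-2}$ has $\Delta_t(i)\le B_{s+1}+2B_s\le2B_{s+1}$. So each agent knows the history of $i$ up to round $t$.

To identify $A_b$, an agent computes $L_t(i)$ for every action whose history up to $t$ it knows completely. These actions include all of $A_b$, and hence a minimizer of $L_t$. The agent thus obtains their true deficits, and reads off $A_b$ and $F_b$. By induction over rounds, the agents reproduce the prescribed plans. ∎

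**Proof of Theorem 7.** Consider a stretch of $n$ agents, with crews $W_0,W_1,\dots$. We have
$$Q\le\frac{2KB_0}{12K}=18Kg<g\lambda^S,$$
so the crews with $s>S$ are empty. For $s\ge1$ we have $|W_s|\le n/(g\lambda^{s-1})$, and hence $|W_s|B_s\le108K\lambda n$. Fewer than $13K$ agents are outside the crews, and each has regret at most $T$.

By Lemmas 4 and 6, the sum of $R_T(v)^+$ over the stretch is
$$O\Big(n\Big(B_0\ln K+\frac T{B_0}+SK\lambda\ln K\Big)+SKT\Big).$$
This also holds for a stretch with fewer than $13K$ agents. There are at most $1+N/(KB_0)$ stretches, and
$$\sqrt{T/\ln K}\le B_0\le108K+2\sqrt{T/\ln K}.$$
Summing over the stretches and dividing by $N$ gives
$$R_T^+=O\Big(S\Big(\sqrt{T\ln K}+\frac{KT}N+K^{1+1/S}\ln K+K\ln K\,\ln(KT)\Big)\Big).$$
The last term is $O(K\ln^2K)$ if $T\le K^4$, and $O(\sqrt T)$ otherwise. Since $1/S\le\varepsilon/2$, both $K^{1+1/S}\ln K$ and $K\ln^2K$ are at most $K^{1+\varepsilon}$ times a constant depending only on $\varepsilon$. ∎

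## Appendix D. Proofs from Section 6

**Proof of Theorem 9.** Let $R$ be the team's worst-case value of $R_T^+$. It is positive by Theorem 2.

Consider the sequence in which action 1 always has loss $\frac12$ and every other action has loss 1. On this sequence, the agents play actions other than 1 at most $2NR$ times in total. So some action $i\ne1$ is played at most $2NR/(K-1)$ times. Let
$$n=\min\Big\{N,\Big\lfloor\frac{(K-1)T}{8R}\Big\rfloor\Big\}.$$
If $n=0$, then $R>T/8$ and we are done. Otherwise, the $n$ agents that play $i$ least often play it at most $2nR/(K-1)\le T/4$ times in total.

Change the loss of $i$ to zero in every round in which none of these $n$ agents plays it. Their observations are unchanged, and hence so are their actions. Each of them has loss at least $T/2$, while now $L_T(i)\le T/4$. Therefore $R\ge nT/(4N)$.

If $n=N$, this gives $R\ge T/4$. Otherwise $n\ge(K-1)T/(16R)$, which gives $R^2\ge(K-1)T^2/(64N)$. ∎
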